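# Penalization by words and the rank of a symmetric cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We replace the Jordan product in the penalized natural residual and Fischer–Burmeister functions by a symmetrized word that begins with $x_+$ and ends with $y_+$. All such words give complementarity functions if and only if the symmetric cone is a product of half-lines and second-order cones. The same cones are exactly those on which all such words give bounded level sets under monotonicity and strict feasibility. Some word of this kind vanishes at a non-complementary pair of the closed cone if and only if an irreducible factor has rank at least four. In fact, for every large $n$, a fixed positive proportion of the words of length $n$ are skew-symmetric at some pair of positive definite $4\times4$ matrices.

**Keywords** Complementarity functions · Merit functions · Symmetric cones · Words in positive definite matrices

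**Mathematics Subject Classification** Primary: 90C33; Secondary: 15A24, 17C20

## 1 Introduction

Jordan algebras have made it possible to carry many complementarity functions (C-functions) from the nonnegative orthant to arbitrary symmetric cones. This was done for the Fischer–Burmeister function in [9] and for the Mangasarian class in [12]. Kum and Lim [15] did it for the penalized functions of [4, 5], whose penalty term is the Jordan product $x_+\circ y_+$. They also obtained bounded level sets for the penalized natural residual function under monotonicity and strict feasibility. The penalized Fischer–Burmeister function was studied further in [14, 16]. A main tool of [15] is the nonnegativity of certain traces. Applied term by term, it shows that $(x+y)^n=x^n+y^n$ forces two elements of the closed cone to be complementary when $2\le n\le4$.

In this paper we determine how far these results extend to other monomials. On the orthant, every $x_+^py_+^q$ with $p,q\ge1$ serves as a penalty. On a symmetric cone it has one counterpart for each word with $p$ letters $x$ and $q$ letters $y$. We consider words that begin with $x$ and end with $y$. The C-function property holds for all of them exactly when every irreducible factor has rank at most two, and the same is true of the boundedness of level sets. Thus the passage from second-order cones to general symmetric cones, which succeeds in [15], fails for other monomials on every remaining cone. A second threshold governs the words themselves. They all detect complementarity in the closed cone up to rank three, whereas a positive proportion of the long ones vanish inside the $4\times4$ semidefinite cone.

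The closest work on words concerns their traces. Johnson and Hillar [11] found words with negative trace at positive definite $3\times3$ matrices. They conjectured that only products of two palindromes always have positive trace, and Garbe and Wei [8] proved this. These results tell us when the trace argument is available, but not whether its conclusions hold. In rank three negative traces occur, yet none of our words vanishes at a non-complementary pair of the cone. Conversely, our example with an unbounded level set is a product of two palindromes.

The positive results follow the method of [15]. To refute the C-function property we must solve a matrix equation, which we do in rank three by making two nearly degenerate letters imitate three free ones. In rank four we use the accessibility theorem of control theory and the invariance principle for random walks.

## 2 Euclidean Jordan algebras and words

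We refer to [7] for the basic theory. Let $V$ be a Euclidean Jordan algebra with product $\circ$, identity $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and symmetric cone $\Omega$. We write $x\succeq0$ for $x\in\overline\Omega$, and $x_\pm=(|x|\pm x)/2$. A pair $(x,y)$ is *complementary* if $x,y\succeq0$ and $\langle x,y\rangle=0$.

Let $\varrho(V)$ be the largest rank of a simple ideal of $V$. Then $\varrho(V)\le2$ means that $\Omega$ is a product of half-lines and second-order cones. If $\varrho(V)\ge m\ge3$, the classification of simple algebras shows that $V$ contains the algebra $\mathbb S^m$ of real symmetric $m\times m$ matrices, with its usual trace. Jordan products, positive parts and square roots can be computed in this subalgebra. Juxtaposition will always denote the matrix product, $\operatorname{Tr}$ the matrix trace, and $\operatorname{sym}M=(M+M^*)/2$.

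A *word* is a finite string in the letters $x,y$. It is *mixed* if both letters occur, and *admissible* if it begins with $x$ and ends with $y$. Let $w^*$ be the reversal of $w$. By the theorems of Shirshov and Cohn [10, Chapter I], $(w+w^*)/2$ is a uniquely determined Jordan polynomial, which we denote by $J_w(x,y)$. For example, $J_{xy}=x\circ y$. On Hermitian matrices, $J_w(x,y)=\operatorname{sym}w(x,y)$.

**Lemma 2.1** *Let $V$ be simple of rank $r$, and let $x,y\in V$. Some subalgebra containing $e,x,y$ can be identified with a unital Jordan algebra of complex Hermitian $m\times m$ matrices, with $\operatorname{tr}=(r/m)\operatorname{Tr}$. If $r\le3$, one can take $m=r$.*

*Proof* The case $r=1$ is trivial. If $r=2$, then $V$ is a spin factor $\mathbb Re\oplus W$. A plane $W_0\subset W$ containing the components of $x,y$ gives $\mathbb Re\oplus W_0\cong\mathbb S^2$. If $r\ge4$, then $V$ consists of real, complex or quaternionic Hermitian matrices, and $m=r$ or $m=2r$ works.

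Let $r=3$, and take a Jordan frame $c_1,c_2,c_3$ of $x$. For $j=2,3$, the Peirce component $y_{1j}$ is a real multiple of an element $z_j\in V_{1j}$ with $z_j^2=c_1+c_j$. The strong coordinatization theorem [10, Chapter III] identifies $V$ with the Hermitian $3\times3$ matrices over $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, so that $c_i=E_{ii}$ and $z_j=E_{1j}+E_{j1}$. All entries of $x,y$ then lie in the field generated over $\mathbb R$ by $y_{23}$, which is a copy of $\mathbb R$ or $\mathbb C$. □

In particular, $J_w$ vanishes at complementary pairs whenever $w$ is mixed.

**Lemma 2.2** *Let $x,y$ be positive semidefinite matrices, and let $w$ be a word ending in $xy^q$, where $q\ge1$. Then $\ker w(x,y)=\ker xy^q$. Consequently, a mixed word is the zero matrix only if $xy=0$.*

*Proof* Let $a,b\succeq0$ and $i,j,k\ge1$. If $a^ib^ja^k\xi=0$, then $b^ja^k\xi\in\ker a$ is orthogonal to $a^k\xi$, so $b^ja^k\xi=0$. We may therefore delete runs of equal letters from the left until two remain, without changing the kernel. Finally, $\ker x^p=\ker x$ for $p\ge1$. □

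Call a mixed word *trace positive on $V$* if $\operatorname{tr}J_w(x,y)>0$ for all $x,y\succeq0$ with $\langle x,y\rangle>0$. The two arguments below come from [11], where the first is also credited to Pierce and Spitkovsky.

**Proposition 2.3** *Let $w$ be a mixed word with $p$ letters $x$ and $q$ letters $y$.*

*(i) If $\varrho(V)\le2$, then for all $x,y\succeq0$ there is a spectral decomposition $x=\sum a_ic_i$ such that*
$$\operatorname{tr}J_w(x,y)\ge\sum_i a_i^pb_i^q,\qquad b_i=\langle y,c_i\rangle.\tag{2.1}$$
*In particular, $w$ is trace positive on $V$.*

*(ii) If $w$ is a product of two palindromes, one of which may be empty, then $w$ is trace positive on every $V$.*

*Proof* By Lemma 2.1 we may work with matrices. In (i) they have size at most two, so a unitary conjugation makes $x$ diagonal and $y$ entrywise nonnegative. Then $w(x,y)_{ii}\ge x_{ii}^py_{ii}^q$. Trace positivity follows from $\langle x,y\rangle=\sum a_ib_i$.

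In (ii), $w(x,y)$ is a product of two positive semidefinite matrices. Its trace is positive unless the product is zero, and Lemma 2.2 applies. □

A zero of a $C^1$ map between spaces of equal dimension is *nondegenerate* if the derivative there is invertible. Such a zero is *stable*: by Brouwer's fixed point theorem, every continuous map that is uniformly close enough on a given neighborhood of the zero also vanishes in that neighborhood.

## 3 Complementarity functions penalized by words

A *C-function* is a map $V\times V\to V$ whose zeros are exactly the complementary pairs. Throughout, $\phi$ denotes either of the C-functions
$$\phi_{\rm NR}(x,y)=x-[x-y]_+,\qquad \phi_{\rm FB}(x,y)=x+y-(x^2+y^2)^{1/2}.$$
For an admissible word $w$ and a parameter $\alpha>0$, put
$$\phi_w(x,y)=\phi(x,y)+\alpha J_w(x_+,y_+).$$
Up to a positive factor, the choice $w=xy$ gives the functions of [15, Theorems 3.4 and 3.6].

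**Proposition 3.1** *For all $x,y\in V$,*
$$\|\phi_w(x,y)\|\ge\max\{\|x_-\|,\|y_-\|\},\qquad \operatorname{tr}\phi(x,y)\ge-2\operatorname{tr}(x_-+y_-).$$

*Proof* We have $\phi\preceq x$ and $\phi\preceq y$; for $\phi_{\rm FB}$ this follows from the Löwner–Heinz inequality. Since $w$ is admissible, Lemma 2.1 shows that $J_w(x_+,y_+)$ is orthogonal to $x_-$ and $y_-$. Hence $\langle x_-,\phi_w\rangle\le-\|x_-\|^2$, and likewise for $y_-$. The Cauchy–Schwarz inequality gives the first assertion.

Both $\operatorname{tr}|x-y|$ and $\operatorname{tr}(x^2+y^2)^{1/2}$ are at most $\operatorname{tr}|x|+\operatorname{tr}|y|$. By Lemma 2.1, this is the trace norm triangle inequality for $x-y$ and for the block row $[x\ \ y]$. The second assertion follows. □

**Theorem 3.2** *If the admissible word $w$ is trace positive on $V$, then $\phi_w$ is a C-function on $V$.*

*Proof* The function vanishes at complementary pairs. If $\phi_w(x,y)=0$, Proposition 3.1 gives $x,y\succeq0$ and then $\operatorname{tr}J_w(x,y)\le0$. Thus $\langle x,y\rangle=0$. □

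We turn to the counterexamples. Define the words
$$u_1=x,\quad u_2=xyx,\quad u_3=xy^2x,\qquad u=(u_1^2u_2u_3)^2(u_2^2u_3u_1)^2(u_3^2u_1u_2)^2.$$
We first treat $u_1,u_2,u_3$ as independent $2\times2$ letters. Let $Q$ be the rotation through $2\pi/3$, and let $\sigma_j=Q^j\operatorname{diag}(1,-1)Q^{-j}$. For $\tau\in(0,1)^3$, with indices modulo three, set
$$A_j=\frac{I+\tau_j\sigma_j}{\sqrt{1-\tau_j^2}},\qquad g_j=A_j^2A_{j+1}A_{j+2},\qquad G(\tau)=g_1^2g_2^2g_3^2.$$
Each $A_j$ is positive definite with determinant one.

**Lemma 3.3** *There is a point $\tau^0$ at which $\operatorname{Tr}g_j=0$ for all $j$ and $G=-I$, and near which $G$ is a diffeomorphism onto an open subset of $SL_2(\mathbb R)$.*

*Proof* We have $\operatorname{Tr}\sigma_i\sigma_j=-1$ for $i\ne j$, while products of one or three reflections have trace zero. Hence $\operatorname{Tr}g_j$ is a smooth positive multiple of $2-f_j$, where
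$$f_j=\frac{2\tau_j}{1+\tau_j^2}(\tau_{j+1}+\tau_{j+2})+\tau_{j+1}\tau_{j+2}.$$
Choose $s\in(1/2,1)$ with $4s/(1+s)+s=2$, and let all coordinates of $\tau^0$ equal $\sqrt s$. The three traces vanish there. The Jacobian of $(f_1,f_2,f_3)$ has diagonal entries $4\sqrt s(1-s)/(1+s)^2\in(0,\sqrt s)$, and all its other entries equal $\sqrt s+2\sqrt s/(1+s)$. It is therefore invertible.

The identity $g_j^2=(\operatorname{Tr}g_j)g_j-I$ now gives
$$G=-I,\qquad dG=\sum_j d(\operatorname{Tr}g_j)\,g_j\qquad\text{at }\tau^0.$$
It remains to show that $g_1,g_2,g_3$ are independent. They satisfy $g_{j+1}=Qg_jQ^{-1}$. Conjugation by $Q$ fixes the skew-symmetric matrices and acts on the plane of traceless symmetric matrices as a rotation of order three. So it suffices that $g_1$ be neither symmetric nor skew-symmetric. The first is excluded by $g_1^2=-I$, and the second by $\operatorname{Tr}(A_1^{-2}g_1)=\operatorname{Tr}(A_2A_3)>0$. □

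**Lemma 3.4** *For $\tau$ near $\tau^0$ there are $\mu>0$ and a positive definite $h\in\mathbb S^3$, both smooth in $\tau$, such that*
$$u(A_1\oplus0,\,h)=\mu^8G(\tau)\oplus0.$$
*The upper right $2\times1$ block $\eta$ of $\log h$ is nonzero.*

*Proof* Put
$$B=A_1^{-1}A_2A_1^{-1},\qquad C=A_1^{-1}A_3A_1^{-1}.\tag{3.1}$$
At $\tau^0$, the matrix $C$ is not a multiple of $B^2$. Otherwise $g_1$ would be a positive multiple of a word in $A_1,B$, and would have positive trace by Proposition 2.3.

Hence the larger root $\mu$ of $\det(\mu C-B^2)=0$ is simple. Near $\tau^0$ we can write $\mu C-B^2=\xi\xi^T$ with a smooth vector $\xi\ne0$. Let
$$h=\begin{pmatrix}B&\xi\\ \xi^T&1+\xi^TB^{-1}\xi\end{pmatrix}.$$
The upper left blocks of $h$ and $h^2$ are $B$ and $\mu C$. Thus $u_1,u_2,u_3$ take the values $A_1\oplus0$, $A_2\oplus0$ and $\mu A_3\oplus0$, which gives the formula. Since $h$ is not block diagonal, neither is $\log h$. □

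**Theorem 3.5** *Let $w_N=u(x^N,y^N)\,y$. There is $N_0$ such that, for all $N\ge N_0$, all $\alpha>0$ and both choices of $\phi$, the function $\phi_{w_N}$ vanishes at a positive definite pair in $\mathbb S^3$. Hence it is not a C-function on any $V$ with $\varrho(V)\ge3$.*

*Proof* The functions $\phi$ and $J_{w_N}$ are positively homogeneous of different degrees. By scaling $(x,y)$, it suffices to find a zero for one value of $\alpha$.

Put $\varepsilon=1/N$ and
$$x=A_1^{\varepsilon}\oplus d\varepsilon^2,\qquad y=\beta h^\varepsilon.$$
We shall solve
$$\phi(x,y)+\nu\mu^{-8}J_{w_N}(x,h^\varepsilon)=0\tag{3.2}$$
for the six unknowns $\tau_1,\tau_2,\tau_3,\beta,\nu,d$, where $0<\beta<1$ and $\nu,d>0$. The second term is a positive multiple of $J_{w_N}(x,y)$, so this will prove the theorem. All estimates below are locally uniform in the unknowns. Block indices refer to $\mathbb R^2\oplus\mathbb R$.

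*The penalty.* Since $x^N=A_1\oplus(d\varepsilon^2)^N$, Lemma 3.4 gives
$$\mu^{-8}w_N(x,h^\varepsilon)=(G\oplus0)h^\varepsilon+O(\varepsilon^3).$$
The blocks $11$, $12$, $22$ of its symmetric part are
$$\operatorname{sym}G+O(\varepsilon),\qquad \tfrac12\varepsilon G\eta+O(\varepsilon^2),\qquad O(\varepsilon^3).\tag{3.3}$$

*The base function.* Write $\phi(x,y)=x-z$, and note that $y_{12}=\varepsilon\beta\eta+O(\varepsilon^2)$. We claim that
$$z_{11}=\zeta I+O(\varepsilon),\qquad z_{12}=-\varepsilon b\eta+O(\varepsilon^2),\qquad z_{22}=\varepsilon^2k\|\eta\|^2+O(\varepsilon^3),\tag{3.4}$$
where $\zeta\in(0,1)$, $b$ and $k>0$ are smooth functions of $\beta$. We also claim that $\chi=2b-(1-\zeta)$ has a simple zero at $\beta=1/2$.

For $\phi_{\rm NR}$, we have $z=[x-y]_+=(\zeta I\oplus0)+O(\varepsilon)$ with $\zeta=1-\beta$. The $12$ block of $z(z-x+y)=0$ gives $z_{12}=-\zeta y_{12}+O(\varepsilon^2)$. As $z$ has rank two, $z_{22}=z_{12}^Tz_{11}^{-1}z_{12}$. Thus
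$$b=\beta(1-\beta),\qquad k=\beta^2(1-\beta),\qquad \chi=\beta(1-2\beta).$$

For $\phi_{\rm FB}$, we have $z=(x^2+y^2)^{1/2}-y=(\zeta I\oplus0)+O(\varepsilon)$ with $\zeta=\sqrt{1+\beta^2}-\beta$. The $12$ and $22$ blocks of $z^2+zy+yz=x^2$ give
$$(\zeta+2\beta)z_{12}+\zeta y_{12}=O(\varepsilon^2),\qquad (2\beta+O(\varepsilon))z_{22}=d^2\varepsilon^4-\|z_{12}\|^2-2z_{12}^Ty_{12}.$$
Using $\zeta(\zeta+2\beta)=1$, we obtain
$$b=\beta\zeta^2,\qquad k=\tfrac12\beta\zeta^2(2-\zeta^2),\qquad \chi=(1-\zeta)(\zeta^2+\zeta-1).$$
At $\beta=1/2$ we have $\zeta=(\sqrt5-1)/2$ and $\zeta'\ne0$. This proves both claims.

*The limiting system.* Divide the three blocks of (3.2) by $1,\varepsilon,\varepsilon^2$, and put $M=(1-\zeta)I+\nu G$. By (3.3) and (3.4), the resulting continuous maps converge locally uniformly to
$$H=\Big(\operatorname{sym}M,\ \ \tfrac12(M+\chi I)\eta,\ \ d-k\|\eta\|^2\Big)\in\mathbb S^2\times\mathbb R^2\times\mathbb R.$$
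At $\tau=\tau^0$, $\beta=1/2$, $\nu=1-\zeta$, $d=k\|\eta\|^2$, we have $M=0$, $\chi=0$ and $H=0$.

Consider a vector in the kernel of $dH$ at this point, and denote derivatives along it by dots. Then $\dot M$ is skew-symmetric and $\dot M\eta+\chi'\dot\beta\,\eta=0$. Pairing with $\eta$ gives $\dot\beta=0$. A skew-symmetric $2\times2$ matrix that kills $\eta\ne0$ is zero, so
$$0=\dot M=-\dot\nu I+\nu\dot G.$$
Since $\dot G$ is traceless, $\dot\nu=0$. Lemma 3.3 gives $\dot\tau=0$, and then $\dot d=0$. The zero is therefore nondegenerate, and its stability yields a solution of (3.2) for every large $N$. □

**Remark 3.6** A zero $(x,y)$ from Theorem 3.5 makes $x$ a false solution of the complementarity problem for the strongly monotone map $F(z)=z+y-x$. Ballantine [2] showed that $-I$ is a product of positive definite $2\times2$ matrices. Lemmas 3.3 and 3.4 supply such a product that is nondegenerate and comes from only two letters.

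## 4 Boundedness of level sets

A map $F:V\to V$ is *monotone* if $\langle x-z,F(x)-F(z)\rangle\ge0$ for all $x,z$. It is *strictly feasible* if $F(\hat x)\in\Omega$ for some $\hat x\in\Omega$. The level sets in question are
$$\{x\in V:\ \|\phi_w(x,F(x))\|\le C_0\},\qquad C_0\ge0.\tag{4.1}$$

**Theorem 4.1** *If $\varrho(V)\le2$, $w$ is admissible, and $F$ is monotone and strictly feasible, then every set (4.1) is bounded.*

*Proof* Let $x$ range over (4.1), and put $y=F(x)$ and $t=\|x_+\|+\|y_+\|$. By Proposition 3.1, $x_-$ and $y_-$ are bounded and $\operatorname{tr}J_w(x_+,y_+)$ is bounded above. Monotonicity gives
$$\langle x_+,y_+\rangle+\langle x_-,y_-\rangle\ge\langle x,y\rangle\ge\langle x,F(\hat x)\rangle+\langle\hat x,y\rangle-\langle\hat x,F(\hat x)\rangle.$$
Since $\hat x,F(\hat x)\in\Omega$, it follows that $\langle x_+,y_+\rangle\ge C_1t-C_2$ for constants $C_1>0$ and $C_2$.

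Apply (2.1) to $(x_+,y_+)$. For large $t$, some index satisfies $a_ib_i\ge\kappa t$, where $\kappa=C_1/(2\operatorname{rank}V)$. As $a_i,b_i\le t$, both are at least $\kappa$. Therefore $\operatorname{tr}J_w(x_+,y_+)\ge\kappa^{p+q-1}t$, and $t$ is bounded. □

In higher rank, even trace positivity does not give bounded level sets.

**Theorem 4.2** *Let*
$$w=x^9\,y\,x\,y^6\,x^{18}\,y^6\,x\,y\,x^9\,y.$$
*Then $\phi_w$ is a C-function on every $V$. If $\varrho(V)\ge3$, there is an affine, monotone, strictly feasible $F$ whose complementarity problem has the single solution $0$, and for which some set (4.1) is unbounded.*

*Proof* We have $w=vv^*y$ with $v=x^9yxy^6x^9$. The first assertion follows from Proposition 2.3(ii) and Theorem 3.2.

Let $e_0$ be the identity of $\mathbb S^3\subset V$, and define
$$F(x)=\langle x,E_{11}\rangle E_{22}-\langle x,E_{22}\rangle E_{11}+q_0+(e-e_0),\qquad q_0=\begin{pmatrix}2&0&-1\\0&1&0\\-1&0&2\end{pmatrix}.$$
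The linear part is skew-adjoint and $F(0)\in\Omega$. Hence $F$ is monotone and strictly feasible. Since $\langle x,F(x)\rangle=\langle x,F(0)\rangle$, the only solution is $0$. For $x\in\mathbb S^3$ the summand $e-e_0$ does not affect $\phi_w(x,F(x))$, so we may assume $V=\mathbb S^3$.

Let $t\to\infty$ and $\theta\in[0,1000]$. Take the orthogonal vectors $a=(1,t^{-3},-t^{-3})^T$ and $b=(0,1,1)^T$, and put
$$x=t\,aa^T+\theta t^{-2}bb^T,\qquad y=F(x)=q_0+tE_{22}-x_{22}E_{11}.$$
The matrix $y$ has eigenvalue $t+1$ on the second coordinate. On the other two coordinates it converges to $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Thus $y$ is positive definite for large $t$, and uniformly in $\theta$,
$$a^Tya\to2,\qquad a^Tyb\to-1,\qquad a^Ty^6a\to1+\frac{3^6+1}{2}=366,\qquad t^{-3}b^Ty^6a\to1.$$
It follows that
$$t^{-1}a^Tyxy^6a=(a^Tya)(a^Ty^6a)+\theta t^{-3}(a^Tyb)(b^Ty^6a)\to732-\theta.$$
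For each large $t$, the intermediate value theorem provides $\theta$ with $a^Tyxy^6a=0$.

Now $x^9=O(t^9)aa^T+O(t^{-18})bb^T$ and $\|yxy^6\|=O(t^8)$. In $v(x,y)$, the term with $aa^T$ at both ends vanishes. Hence $\|v(x,y)\|=O(t^{-1})$, and so $\|w(x,y)\|=O(t^{-1})$.

Finally, $(x,y)$ stays at bounded distance from the complementary pair $(tE_{11},tE_{22})$. Both base functions are globally Lipschitz on $\mathbb S^3\times\mathbb S^3$. For $\phi_{\rm FB}$, this follows from the Frobenius norm inequality $\||M|-|M'|\|\le\sqrt2\|M-M'\|$ of [1], applied to the block column with entries $x,y$. Thus $\phi_w(x,F(x))$ stays bounded while $\|x\|\to\infty$. □

We can now state the first threshold.

**Theorem 4.3** *Fix $\alpha>0$ and either choice of $\phi$. The following are equivalent.*

*(i) $\Omega$ is a product of half-lines and second-order cones.*

*(ii) For every mixed word $w$, the conditions $x,y\succeq0$ and $J_w(x,y)=0$ imply complementarity.*

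*(iii) For every admissible word $w$, the function $\phi_w$ is a C-function.*

*(iv) For every admissible word $w$ and every monotone, strictly feasible $F$, all sets (4.1) are bounded.*

*Proof* Proposition 2.3 and Theorems 3.2 and 4.1 show that (i) implies the rest. If (i) fails, Theorems 3.5 and 4.2 refute (iii) and (iv).

To refute (ii), let $m$ be large. By Lemma 3.3, there is $\tau$ near $\tau^0$ for which $-G(\tau)$ is the rotation through $\pi/(2m)$. Then $G(\tau)^m$ is skew-symmetric. By Lemma 3.4, $J_{u^m}$ vanishes at the non-complementary pair $(A_1\oplus0,h)$. □

## 5 Words vanishing on the open cone

The word $u^m$ begins and ends with the same letter. For admissible words, statement (ii) of Theorem 4.3 survives for exactly one more rank.

**Proposition 5.1** *Let $\varrho(V)\le3$ and let $w$ be admissible. If $x,y\succeq0$ and $J_w(x,y)=0$, then $(x,y)$ is complementary.*

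*Proof* We may assume that $x,y$ are Hermitian matrices of size at most three. Suppose $xy\ne0$. Then $W=w(x,y)$ is nonzero and skew-Hermitian. Its range $E$ is also the range of $W^*$, so $E\subset\operatorname{ran}x\cap\operatorname{ran}y$.

If $y^q$ is the last run of $w$, Lemma 2.2 gives $E=y^q(\operatorname{ran}x)\supset y^qE$. Thus $E$ is invariant under $y$, and by symmetry under $x$. Both letters are positive definite on $E$, so $\det(W|_E)>0$. As the eigenvalues of $W|_E$ are purely imaginary, $\dim E=2$. Proposition 2.3(i) now gives $\operatorname{Re}\operatorname{Tr}(W|_E)>0$, a contradiction. □

For the construction in rank four we first allow real exponents. Let $X,Y$ belong to the Lie algebra of a connected Lie group. Denote by $S(X,Y)$ the semigroup generated by all $e^{tX},e^{tY}$ with $t\ge0$, and by $U$ its interior. Then $U$ is a two-sided ideal of $S(X,Y)$. We use the following case of the accessibility theorem [13]: *if $X,Y$ generate the Lie algebra, then $U$ is dense in $S(X,Y)$.* The use of powers of interior elements below is borrowed from the theory of such semigroups; see [17].

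**Lemma 5.2** *There are traceless $X,Y\in\mathbb S^4$ generating $\mathfrak{sl}_4(\mathbb R)$ such that $S(X,Y)$ contains a skew-symmetric matrix.*

*Proof* Take $\tau=\tau^0$ and $B,C$ as in (3.1). For large $\mu$ there is a symmetric $\Sigma$ with $B(I+\Sigma^2)B=\mu C$. The matrices
$$x=tA_1\oplus t^{-1}A_1^{-1},\qquad y=\begin{pmatrix}I&0\\ \Sigma&I\end{pmatrix}\begin{pmatrix}B&0\\0&B^{-1}\end{pmatrix}\begin{pmatrix}I&\Sigma\\0&I\end{pmatrix}$$
are positive definite and symplectic. The upper left blocks of $y,y^2$ are $B,\mu C$, so
$$t^{-6}(u_1^2u_2u_3)(x,y)\to\mu g_1\oplus0\qquad(t\to\infty).$$
The eigenvalues of $g_1$ are $\pm i$. Hence, for large $t$, the word has a nonreal conjugate pair of eigenvalues of modulus greater than one. Being symplectic, it has their reciprocals as its other eigenvalues.

Having two nonreal conjugate pairs of different moduli is an open condition. Generating $\mathfrak{sl}_4(\mathbb R)$ is a Zariski open condition on traceless symmetric pairs. It holds when $X$ is diagonal with distinct differences $X_{ii}-X_{jj}$, $i\ne j$, and $Y$ has no zero off the diagonal, because polynomials in $\operatorname{ad}X$ then extract every $E_{ij}$, $i\neq j$, from $Y$. We may therefore perturb $(\log x,\log y)$ to a generating pair $(X,Y)$ while keeping the spectral condition. By accessibility, some element of $U$ satisfies it.

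Perturb the arguments of its eigenvalues to rational multiples of $\pi$, and take a power. This gives
$$TDT^{-1}\in U,\qquad D=\rho I_2\oplus\rho^{-1}I_2,\quad\rho>1,$$
with $T$ real. Then $T\ell DT^{-1}\in U$ for all $\ell$ near the identity of $SL_2(\mathbb R)\times SL_2(\mathbb R)$. This group is connected and commutes with $D$. Hence, for each of its elements $\ell$, we have $T\ell D^mT^{-1}\in U$ for all large $m$.

Factor $T^{-1}T^{-T}=L\Delta L^T$, with $L$ block lower unitriangular and $\Delta=\Delta_1\oplus\Delta_2$ positive definite. Choose $\ell=\ell_1\oplus\ell_2$, where
$$\ell_i=(\det\Delta_i)^{1/2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}\Delta_i^{-1}.$$
Then $K_m=\ell\Delta D^{2m}$ is skew-symmetric. Both $L_m=D^mLD^{-m}$ and $L_m'=\ell L_m\ell^{-1}$ tend to $I$. Since $S(X,Y)$ is closed under transposition, it contains
$$(T\ell D^mT^{-1})(TD^mT^{-1})^T=TL_m'K_mL_m^TT^T.$$
Fix $k\in U$. For large $m$, both $kT(L_m')^{-1}T^{-1}$ and $kTL_m^{-1}T^{-1}$ lie in $U$. Multiply the last display on the left by the first and on the right by the transpose of the second. The result is the skew-symmetric matrix $(kT)K_m(kT)^T$. □

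The exponents of a word are fixed, so we need nondegeneracy with respect to the letters.

**Lemma 5.3** *There are $X_\theta,Y_\theta\in\mathbb S^4$, affine in $\theta\in\mathbb R^{10}$, and numbers $s_j,t_j\ge0$ with total sum one, such that*
$$\theta\mapsto\operatorname{sym}\big(e^{s_1X_\theta}e^{t_1Y_\theta}\cdots e^{s_lX_\theta}e^{t_lY_\theta}\big)\tag{5.1}$$
*has a nondegenerate zero at $\theta=0$.*

*Proof* Take $X,Y$ from Lemma 5.2, and write $\mathfrak g=\mathfrak{sl}_4(\mathbb R)$. The traceless symmetric pairs form a space of dimension 18. The pairs $([K,X],[K,Y])$ with $K$ skew-symmetric form a subspace $\mathcal T$ of dimension at most 6. Choose ten pairs $(X_i,Y_i)$ independent modulo $\mathcal T$, and set $X_\theta=X+\sum\theta_iX_i$ and $Y_\theta=Y+\sum\theta_iY_i$.

Let $\mathcal R=\mathbb R[\epsilon_1,\dots,\epsilon_{10}]$ with all products $\epsilon_i\epsilon_j=0$. The connected real Lie group $SL_4(\mathcal R)$ consists of the matrices
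$$g+\sum\epsilon_ig_i,\qquad g\in SL_4(\mathbb R),\quad \operatorname{Tr}(g^{-1}g_i)=0.$$
Put $\tilde X=X+\sum\epsilon_iX_i$ and $\tilde Y=Y+\sum\epsilon_iY_i$. A product of their exponentials records the value and first derivatives at $\theta=0$ of the corresponding product for $X_\theta,Y_\theta$.

We claim that the real Lie algebra $\mathfrak h$ generated by $\tilde X,\tilde Y$ is $\mathfrak g\otimes\mathcal R$. It projects onto $\mathfrak g$, and the kernel is a submodule of ten copies of the adjoint representation. Suppose that this submodule is proper. The adjoint representation is absolutely irreducible, so the submodule is killed by a map $(Z_i)\mapsto\sum c_iZ_i$ with $c\in\mathbb R^{10}\setminus\{0\}$.

For $Z+\sum\epsilon_iZ_i\in\mathfrak h$, the element $\sum c_iZ_i$ then depends only on $Z$. This defines a derivation of $\mathfrak g$, which equals $\operatorname{ad}K$ for some $K$. Thus
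$$\sum c_i(X_i,Y_i)=([K,X],[K,Y]).$$
Taking symmetric parts replaces $K$ by its skew-symmetric part. The left side therefore lies in $\mathcal T$, a contradiction. This proves the claim.

By accessibility, $S(\tilde X,\tilde Y)$ has an interior point, with constant term $g\in S(X,Y)$, say. Let $K_0\in S(X,Y)$ be skew-symmetric. Multiplying by a lift of $K_0g^T$ gives an interior point whose constant term $K_1=gK_0g^T$ is skew-symmetric. Every symmetric $M$ satisfies $\operatorname{Tr}(K_1^{-1}M)=0$. We can therefore perturb the ten coefficients of the $\epsilon_i$, within the semigroup, so that their symmetric parts form a basis of $\mathbb S^4$.

Writing the resulting element as a product gives (5.1). Rescaling $X_\theta,Y_\theta$ makes the sum of the exponents one. □

**Theorem 5.4** *There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, at least $c2^n$ admissible words $w$ of length $n$ admit positive definite $x,y\in\mathbb S^4$ such that $J_w(x,y)=0$ and the derivative of $J_w$ at $(x,y)$ is surjective.*

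*Proof* Put $M_\theta=(X_\theta+Y_\theta)/2$ and $Z_\theta=(X_\theta-Y_\theta)/2$. We use the substitution of Doss and Sussmann [6, 18]. For a continuous $\gamma:[0,1]\to\mathbb R$ with $\gamma(0)=0$, solve
$$k'(t)=k(t)\,e^{\gamma(t)Z_\theta}M_\theta e^{-\gamma(t)Z_\theta},\qquad k(0)=I,$$
and set $g(\gamma,\theta)=k(1)e^{\gamma(1)Z_\theta}$. Both $g$ and its derivative in $\theta$ are jointly continuous when paths carry the uniform norm.

If $\gamma$ is piecewise linear, then $P(t)=k(t)e^{\gamma(t)Z_\theta}$ satisfies $P'=P(M_\theta+\gamma'Z_\theta)$. Hence (5.1) equals $\operatorname{sym}g(\gamma_0,\theta)$ for a path $\gamma_0$ with slopes $\pm1$. By the implicit function theorem, $\operatorname{sym}g(\gamma,\cdot)$ has a nondegenerate zero for every $\gamma$ in some open ball $\mathcal B$ around $\gamma_0$.

Given a word $w$ of length $n$, let $\gamma_w$ have slope $\sqrt n$ or $-\sqrt n$ on $[(j-1)/n,j/n]$, according as the $j$th letter is $x$ or $y$. Then
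$$g(\gamma_w,\theta)=w\big(e^{M_\theta/n+Z_\theta/\sqrt n},\ e^{M_\theta/n-Z_\theta/\sqrt n}\big).$$
Both arguments are positive definite, so $w$ has the required property whenever $\gamma_w\in\mathcal B$.

Choose $w$ uniformly among the $2^{n-2}$ admissible words. Then $\gamma_w$ is a rescaled simple random walk with two prescribed steps. By Donsker's theorem [3], it converges in distribution to Brownian motion in the uniform norm. Thus $\liminf_n\Pr(\gamma_w\in\mathcal B)$ is at least the Wiener measure of $\mathcal B$. This is positive, since Wiener measure has full support on the paths starting at $0$. □

Together with Proposition 5.1, this gives the second threshold.

**Corollary 5.5** *The conditions $x,y\succeq0$ and $J_w(x,y)=0$ imply complementarity for every admissible word $w$ if and only if $\varrho(V)\le3$.*

For the words of Theorem 5.4, no continuous base function of lower growth can repair the penalty.

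**Corollary 5.6** *Let $V=\mathbb S^4$, and let $w$ be one of the words of length $n$ in Theorem 5.4.*

*(i) If $\psi:V\times V\to V$ is continuous and $\|\psi(x,y)\|=o(\|(x,y)\|^n)$ at infinity, then $\psi(x,y)+J_w(x_+,y_+)$ has a zero in $\Omega\times\Omega$. In particular, $J_w$ maps $\Omega\times\Omega$ onto $V$.*

*(ii) There are weights $c_v>0$, one for each mixed word $v$ of length $n$, such that $\sum_vc_vJ_v$ has a zero in $\Omega\times\Omega$.*

*Proof* On a suitable ten-dimensional slice, $J_w$ has a nondegenerate zero in $\Omega\times\Omega$. For (i), apply stability to $J_w(x,y)+t^{-n}\psi(tx,ty)$ with $t$ large, and rescale. Constant maps $\psi$ give surjectivity. For (ii), apply stability to $J_w+\varepsilon\sum_vJ_v$ with $\varepsilon>0$ small. □

**Remark 5.7** The equation $(x+y)^n=x^n+y^n$ of [15, Theorem 3.2] reads $\sum_vJ_v=0$, summed over the mixed words of length $n$. Every word of length at most five is a product of two palindromes [11]. So for $2\le n\le5$, Proposition 2.3 yields complementarity of $x,y\succeq0$ with arbitrary positive weights. Corollary 5.6(ii) shows that the weighted statement is false for all large $n$. Any proof of the unweighted statement for all $n$ must therefore use more than the signs of the coefficients.

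## 6 Concluding remarks

The theorems of Kum and Lim on penalized functions extend to all admissible words precisely on products of half-lines and second-order cones. Their description of complementarity by products of powers [15, Proposition 3.1] extends to all admissible words precisely when every irreducible factor has rank at most three. The original penalty $x_+\circ y_+$ is unaffected by our examples.

The rank thresholds are sharp, but we have not tried to minimize the lengths of the words, and we have not computed $N_0$, $n_0$ or $c$. Two questions remain. Does the proportion of admissible words with the property in Theorem 5.4 tend to one? Which individual words give bounded level sets on every symmetric cone? By Theorem 4.2, the answer to the second differs from the classification of trace positive words in [8].
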